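# Multivariate nonparametric regression by Shepard interpolation and Jacobi least squares: sharp risk bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**— BenSaber, Dabo-Niang and Karoui proposed a two-step regression method for data with an unknown design on $[0,1]^d$. The responses are moved to Beta distributed points by Shepard interpolation with exponent $\mu$, and tensor Jacobi polynomials with parameter $\alpha\ge-\frac12$ are then fitted by least squares. We determine the worst-case risk of this method over Hölder classes, up to constants, for all $d$, all $\alpha$ and all $\mu>d$. For design densities bounded above and below, it attains the minimax rate at every smoothness if and only if $d\le2$, $\mu\ge 3d/2$ and $\alpha>-\frac12$. For Lipschitz densities the critical dimension is four. The Chebyshev value $\alpha=-\frac12$, which is the best one for conditioning, multiplies the variance by $(\log n)^d$. For $\alpha>-\frac12$ we also compute the exact asymptotic variance. Interpolation inflates it by a design-free factor less than two, which tends to one as $\mu\downarrow d$.

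## 1. Introduction

Let $d\ge1$ and $I=[0,1]$, and suppose that we observe
$$Y_i=f(X_i)+\varepsilon_i,\qquad 1\le i\le n.\tag{1}$$
The $X_i$ are i.i.d. with an unknown density $p$ on $I^d$. The errors are i.i.d., independent of the $X_i$, centered, and have variance $\sigma^2>0$. For $\alpha\ge-\frac12$, put
$$\omega(u)=\frac{u^\alpha(1-u)^\alpha}{B(\alpha+1,\alpha+1)},\qquad q(x)=\prod_{j=1}^d\omega(x_j),$$
and write $q_*$ for $q$ when $\alpha=-\frac12$. All densities are extended by zero outside $I^d$. The norm and inner product of $L^2(q)$ are $\|\cdot\|_\alpha$ and $\langle\cdot,\cdot\rangle_\alpha$. Let $\mathcal H_N$ be the space of polynomials of degree at most $N$ in each variable, $D=(N+1)^d$ its dimension, and $\pi_N$ the orthogonal projection onto it. The vector $\Phi(x)\in\mathbb R^D$ lists its orthonormal tensor Jacobi basis.

BenSaber, Dabo-Niang and Karoui [3] proved stability and convergence rates for least squares in $\mathcal H_N$ when $p=q$. For unknown $p$, they first form the Shepard interpolant [19]
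$$SY(x)=\sum_{i=1}^nA_i(x)Y_i,\qquad A_i(x)=\frac{|x-X_i|^{-\mu}}{\sum_{j=1}^n|x-X_j|^{-\mu}},\tag{2}$$
where $|\cdot|$ is the Euclidean norm. They then simulate independent points $Z_1,\dots,Z_m$ with density $q$ and compute
$$\widehat f=\arg\min_{P\in\mathcal H_N}\sum_{j=1}^m\big(P(Z_j)-SY(Z_j)\big)^2.\tag{3}$$
They also allow a cut-off radius in the weights, which we take to be infinite. Let $G=\frac1m\sum_j\Phi(Z_j)\Phi(Z_j)^T$. As in [7], we set $\widehat f=0$ on the rare event $\|G-\mathrm{Id}\|>\frac12$.

The support for this procedure in [3] is numerical. With noisy data and $\mu>d$, the values $SY(Z_j)$ are dependent and biased, and they do not approach $f(Z_j)$. We ask: *what does the interpolation step cost, and when does the minimax rate survive it?*

Earlier work on (2) concerns the interpolant itself. Farwig [10] found its deterministic rates of approximation. For noisy data it is consistent when $\mu=d$ [8], with risk of order $1/\log n$ [15], and its inconsistency for other exponents is studied in [2]. Lombardi and Schneider [13, 14] describe the mean of such interpolants by an effective kernel and compute it with Laplace transforms. We use both devices. Interpolation followed by a series estimator was analyzed in dimension one by Hall and Turlach [11].

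The closest multivariate results are for nearest neighbour matching [1]. For a single integral or a model of fixed dimension, the bias is $O(n^{-1/d})$ [18]. For Lipschitz designs and bounded target densities, the bias for a single integral is $O(n^{-2/d})$ when $d\ge2$ [25]. Unbounded densities are considered in [24]. These bounds make $d\le2$ and $d\le4$, respectively, sufficient for the parametric rate. The limiting variance is governed by Voronoi cells [5, 9]. Holzmann and Meister [12] reduce the bias by local polynomial fits, and obtain upper bounds for a Fourier series estimator away from the boundary. None of these results covers (3), where the weights have heavy tails, the dimension $D$ grows, and the polynomials concentrate at the boundary.

To state our results, fix $s>0$ and $\Lambda>1$. Let $\mathcal F_s$ be the unit Hölder ball: the derivatives of order at most $\lceil s\rceil-1$ are bounded by one, and those of top order are Hölder with exponent $s-\lceil s\rceil+1$ and constant one. Let $\mathcal P_0$ be the set of densities with $1/\Lambda\le p\le\Lambda$ on $I^d$, and let $\mathcal P_1$ consist of its $\Lambda$-Lipschitz members. Put
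$$R(f,p)=\mathbb E\|\widehat f-f\|_\alpha^2,\qquad \mathcal R_i=\sup_{f\in\mathcal F_s,\ p\in\mathcal P_i}R(f,p),\qquad h=n^{-1/d},\qquad\gamma=\mu-d.$$
We assume throughout that, for some fixed $\epsilon_0>0$,
$$1\le N\le n^{1/d-\epsilon_0},\qquad m\ge N^{(2\alpha+2)d}\log^2n.\tag{4}$$
The second condition is the stability condition of [3] with one more logarithm. It involves only simulated points.

Our first main result (Theorem 1) is that, for every $\mu>d$,
$$\mathcal R_0\asymp N^{-2s}+\mathcal L_n\frac{N^d}{n}+\frac{N^d}{m}+h^{2\min(\gamma,1)},\tag{5}$$
$$\mathcal R_1\asymp N^{-2s}+\mathcal L_n\frac{N^d}{n}+\frac{N^d}{m}+M_2^2+\mathcal B.\tag{6}$$
Here $\mathcal L_n=(\log n)^d$ if $\alpha=-\frac12$, and $\mathcal L_n=1$ otherwise. We write $M_a=h^{\min(a,\gamma)}$ if $a\ne\gamma$, and $M_\gamma=h^\gamma\log n$. The last term comes from the boundary of the cube. With $\tau=\max(h,N^{-2})$, it is
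$$\mathcal B=\tau^{3+\alpha}\Big(\frac h\tau\Big)^{2\min(\gamma,2+\alpha)}\times\begin{cases}\log(2/\tau)&\text{if }\gamma=(3+\alpha)/2,\\ \log^2(2\tau/h)&\text{if }\gamma=2+\alpha,\\1&\text{otherwise.}\end{cases}\tag{7}$$
Corollary 1 deduces necessary and sufficient conditions for attaining Stone's minimax rate $n^{-2s/(2s+d)}$ [21].

The least evident lower bound is the term $h^2$ in (5). An oscillating design produces an oscillating bias, which the projection might average out. We show that there are designs, uniformly as close to the constant one as we wish, for which the average is still of order $h$.

Our second main result (Theorem 2) is that, for $\alpha>-\frac12$ and continuous $p$, the variance part of the risk is asymptotic to
$$\sigma^2N^d\left(\frac{V_{\mu,d}}{n}\int_{I^d}\frac{q\,q_*}{p}+\frac{1-d/\mu}{m}\right).\tag{8}$$
The constant $V_{\mu,d}\in(1,2)$ has an explicit upper bound that depends only on $d/\mu$.

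Section 2 collects the tools, and Section 3 contains the proofs of the main results. Section 4 evaluates them in two examples, one of which is the setting of the real data study in [3]. Section 5 describes what remains open.

## 2. Mathematical preliminaries

Constants in $\lesssim$ and $\asymp$ depend only on $d,s,\alpha,\mu,\sigma,\Lambda,\epsilon_0$, and $n$ is large in terms of these parameters. Unless stated otherwise, $\mu>d$ and $p\in\mathcal P_0$. We put $\theta=d/\mu$. By (4), $Nh\le n^{-\epsilon_0}$.

Let $K_N(x,y)=\Phi(x)^T\Phi(y)$ and $K(x)=K_N(x,x)$, so that $\int Kq=D$. In dimension one, $K(u)\asymp N(u(1-u)+N^{-2})^{-\alpha-1/2}$, see [16, §6.3]. Hence, in any dimension,
$$\|K\|_\infty\lesssim N^{(2\alpha+2)d},\qquad Kq\lesssim N^dq_*.\tag{9}$$
If $y$ is an interior point, $N\to\infty$ and $N|x_N-y|+N|x_N'-y|\to0$, then Darboux's formula [22, Theorem 8.21.8] gives
$$N^{-d}K_N(x_N,x'_N)\to q_*(y)/q(y).\tag{10}$$
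We use Jackson's bound $\|f-\pi_Nf\|_\alpha\lesssim N^{-s}$ on $\mathcal F_s$, and Bernstein's inequality $|\partial_jP(x)|\le N\|P\|_\infty/\sqrt{x_j(1-x_j)}$ on $\mathcal H_N$. Three further standard results are needed.

**Matrix Chernoff bound** [23, 6]. For $0<\eta<1$,
$$\mathbb P(\|G-\mathrm{Id}\|>\eta)\le2D\exp\big(-m\eta^2/(3\|K\|_\infty)\big).\tag{11}$$

**Efron–Stein inequality** [4, §3.1]. Let $F$ be a square integrable $\mathbb R^D$-valued function of independent variables $X_1,\dots,X_n$. If $F_i$ does not depend on $X_i$, then $\mathbb E|F-\mathbb EF|^2\le\sum_i\mathbb E|F-F_i|^2$.

**Truncated Riesz transforms** [20, Ch. II]. For $1<r<\infty$, the operators $\varphi\mapsto\int_{|z|>h}z|z|^{-d-1}\varphi(\cdot+z)\,dz$ are bounded on $L^r(\mathbb R^d)$, uniformly in $h$.

We now turn to the Shepard weights. Put $T(x)=\sum_{j=2}^n|x-X_j|^{-\mu}$, so that
$$A_1(x)=\big(1+|x-X_1|^\mu T(x)\big)^{-1}.$$

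**Lemma 1.** *For $x\in I^d$, $r\ge0$ and $j=1,2$,*
$$\mathbb E\,T(x)^{-j}\lesssim h^{j\mu},\qquad \mathbb E\,(1+r^\mu T(x))^{-j}\asymp(1+r/h)^{-j\mu}.\tag{12}$$

**Proof.** Let $\delta$ be the distance from $x$ to $\{X_2,\dots,X_n\}$. A ball with center $x$ and radius $t\le\sqrt d$ has probability $\gtrsim t^d$, so $\mathbb P(\delta>uh)\le e^{-cu^d}$. Since $T(x)\ge\delta^{-\mu}$, both upper bounds follow.

For a small constant $c'$, the expected number of points within $c'h$ of $x$ is at most $\frac14$. The other points contribute $O(nh^{d-\mu})=O(h^{-\mu})$ to $T(x)$ in expectation. By Markov's inequality, $T(x)\lesssim h^{-\mu}$ with probability at least $\frac12$. This gives the lower bound. ∎

In particular,
$$\kappa_x(r):=n\,\mathbb E\,(1+r^\mu T(x))^{-1}\asymp k(r):=h^{-d}(1+r/h)^{-\mu}.\tag{13}$$
We also regard $k$ as a radial function on $\mathbb R^d$. Then $\int k\asymp1$, and $\int_{|z|\le r_0}|z|^ak\asymp M_a$ for fixed $a,r_0>0$. Write $Sf=\sum_iA_if(X_i)$. Since $\sum_iA_i=1$, the bias of the interpolant is
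$$b(x):=\mathbb E\,Sf(x)-f(x)=\int\big(f(x+z)-f(x)\big)\kappa_x(|z|)\,p(x+z)\,dz.\tag{14}$$

For a bounded function $\lambda\ge0$ on $\mathbb R^d$, let $\Pi_\lambda$ be a Poisson process with intensity $\lambda$, and put $T_\lambda(z)=\sum_{w\in\Pi_\lambda}|z-w|^{-\mu}$.

**Lemma 2.** *Let the design density $p_n$ depend on $n$, and let $\ell=\ell_n>0$. Suppose that the functions $\lambda_n(w)=n\ell^dp_n(x+\ell w)$ are uniformly bounded and converge pointwise to $\lambda$. Then $\ell^\mu\big(T(x+\ell z),T(x+\ell z')\big)$ converges in law to $\big(T_\lambda(z),T_\lambda(z')\big)$.*

**Proof.** For $a,a'\ge0$, the function $F(w)=1-\exp(-a|z-w|^{-\mu}-a'|z'-w|^{-\mu})$ is integrable. The joint Laplace transform is $(1-\frac1n\int F\lambda_n)^{n-1}$. It tends to $\exp(-\int F\lambda)$, which is the Laplace transform of the stated limit. ∎

## 3. Stability and sharp convergence rates of the estimator

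We begin by separating the effect of the simulated points from that of the data. The argument refines the one in [6]. Put
$$R_\infty=\mathbb E\|\pi_NSY-f\|_\alpha^2,\qquad W=\frac1m\int K(x)\,\mathbb E\big(SY(x)-f(x)\big)^2q(x)\,dx.$$

**Proposition 1.** *For any $\mu>0$, uniformly in $p$ and $|f|\le1$,*
$$R(f,p)=(1+o(1))(R_\infty+W)+O(n^{-2}).$$
*If $\mu>d$, then $W\asymp N^d/m$.*

**Proof.** Identify $\mathcal H_N$ with $\mathbb R^D$ and set
$$\xi=\frac1m\sum_{j=1}^m(SY-\pi_NSY)(Z_j)\Phi(Z_j),\qquad\Xi=\pi_NSY-f+\xi.$$
Given the data, the summands of $\xi$ are independent and centered. Therefore
$$\mathbb E\|\Xi\|_\alpha^2=R_\infty+\mathbb E|\xi|^2,\qquad\mathbb E|\xi|^2=\frac1m\,\mathbb E\int K\,(SY-\pi_NSY)^2q.$$
By the triangle inequality, (9) and (4),
$$\big|(\mathbb E|\xi|^2)^{1/2}-W^{1/2}\big|\le(\|K\|_\infty R_\infty/m)^{1/2}=o(R_\infty^{1/2}).$$

Take $\eta=(\log n)^{-1/4}$ and $\Omega=\{\|G-\mathrm{Id}\|\le\eta\}$. On $\Omega$ we have $\widehat f-f=\Xi+(G^{-1}-\mathrm{Id})\xi$, and the last term has norm at most $2\eta|\xi|$.

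It remains to discard $\Omega^c$. For every $x$ we have $\mathbb E\,SY(x)^2\le1+\sigma^2$ and $\mathbb E(\pi_NSY)(x)^2\le(1+\sigma^2)K(x)$. Also, $\|\widehat f\|_\alpha\le\|\pi_NSY\|_\alpha+2|\xi|$ always holds. Thus, given the $Z_j$, the second moments of $|\xi|$, $\|\Xi\|_\alpha$ and $\|\widehat f\|_\alpha$ are $O(\|K\|_\infty^2)$, which is polynomial in $n$. By (11), $\mathbb P(\Omega^c)\le2D\exp(-c\log^{3/2}n)$. This proves the first assertion.

Finally,
$$\sigma^2n\,\mathbb EA_1(x)^2\le\mathbb E(SY(x)-f(x))^2\le\sigma^2+4,$$
and the left side is $\gtrsim1$ by (12). ∎

By orthogonality and the assumptions on the errors,
$$R_\infty=\|f-\pi_Nf\|_\alpha^2+\|\pi_Nb\|_\alpha^2+\sigma^2U+\Delta,\tag{15}$$
where $U=n\,\mathbb E\|\pi_NA_1\|_\alpha^2$ and $\Delta=\mathbb E\|\pi_N(Sf-\mathbb ESf)\|_\alpha^2$. We treat these two variance terms next.

**Proposition 2.** *For $|f|\le1$, we have $U\asymp\mathcal L_nN^d/n$ and $\Delta\lesssim\mathcal L_nN^d/n$.*

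**Proof.** *Upper bounds.* Let $S'$ be the Shepard operator built on $X_2,\dots,X_n$. Then $Sf-S'f=A_1\,(f(X_1)-S'f)$, and the Efron–Stein inequality gives
$$\Delta\le n\,\mathbb E\big\|\pi_N\big[A_1\,(f(X_1)-S'f)\big]\big\|_\alpha^2.\tag{16}$$
Put $g=\sqrt{qq_*}$. By (9), every bounded $F$ satisfies
$$\|\pi_NF\|_\alpha\le\int|F|\sqrt K\,q\lesssim N^{d/2}\int|F|g.$$
We condition on $X_1$ and apply Minkowski's inequality and (12). This yields
$$U+\Delta\lesssim nN^d\,\mathbb E\Big(\int A_1g\Big)^2\lesssim\frac{N^d}n\|k*g\|_{L^2(\mathbb R^d)}^2.$$
If $\alpha>-\frac12$, then $g\in L^2$ and Young's inequality finishes the bound.

If $\alpha=-\frac12$, let $\chi$ be the uniform density on $[-h/2,h/2]^d$. Since $k\lesssim k*\chi$, we have $\|k*g\|_2\lesssim\|\chi*q_*\|_2$. The function $\chi*q_*$ is a product of $d$ factors. Each is supported in $[-h,1+h]$ and is $\lesssim(h+\operatorname{dist}(u,\{0,1\}))^{-1/2}$. Hence $\|\chi*q_*\|_2^2\lesssim(\log n)^d$.

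*Lower bound.* Let $C$ be the reproducing kernel of $\mathcal H_{\lfloor N/2\rfloor}$ in $L^2(q_*)$. Then $C(y,y)\asymp N^d$ on $I^d$. The polynomial $P_y=C(y,\cdot)^2/C(y,y)^2$ belongs to $\mathcal H_N$ and satisfies
$$P_y(y)=1,\qquad0\le P_y\lesssim1,\qquad\|P_y\|_\alpha^2\lesssim\int P_y\,q_*\lesssim N^{-d},$$
where we used $q\lesssim q_*$.

Let $y\in Q=[2Nh,1-2Nh]^d$ and $|x-y|\le h$. Then $q(x)\asymp q(y)$, and Bernstein's inequality gives $|P_y(x)-1|\lesssim\sqrt{Nh}\to0$. By positivity and (12),
$$\mathbb E\big[\langle A_1,P_y\rangle_\alpha\mid X_1=y\big]\gtrsim h^dq(y).$$
Since $\|\pi_NA_1\|_\alpha\ge\langle A_1,P_y\rangle_\alpha/\|P_y\|_\alpha$, Jensen's inequality gives $U\gtrsim\frac{N^d}n\int_Qq^2$. Finally, $\int_Qq^2\asymp\mathcal L_n$ because $h\le Nh\le n^{-\epsilon_0}$. ∎

We now study the bias, first for Lipschitz designs.

**Proposition 3.** *For $f\in\mathcal F_s$ and $p\in\mathcal P_1$,*
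$$\|\pi_Nb\|_\alpha\lesssim h^s\log n+M_2+\mathcal B^{1/2}.$$
*For $p\equiv1$, we have $\|\pi_Nb\|_\alpha^2\gtrsim h^{2\gamma}+\mathcal B$ when $f(x)=x_1$, and $\|\pi_Nb\|_\alpha+N^{-s}\gtrsim M_2$ when $f(x)=x_1^2/2$.*

**Proof.** *Step 1: the linear term.* This step uses only $p\in\mathcal P_0$. From the definition, $M_{\min(s,2)}\lesssim h^s\log n+M_2$. If $s\le1$, then (14) gives $|b|\lesssim M_s$, which suffices. If $s>1$, Taylor's formula gives
$$|b(x)|\lesssim M_{\min(s,2)}+|v(x)|,\qquad v(x)=\int z\,\kappa_x(|z|)\,p(x+z)\,dz.\tag{17}$$
We claim that
$$\|v\|_\alpha\lesssim h^{\min(\gamma,1)}.\tag{18}$$
For $\gamma\ne1$ this follows from $|v|\lesssim M_1$. Let $\gamma=1$. The inequality $|(1+w)^{-1}-w^{-1}|\le w^{-2}$ and (12) give
$$\big|\kappa_x(r)-r^{-\mu}\,n\,\mathbb ET(x)^{-1}\big|\lesssim h^{2\mu-d}r^{-2\mu},\qquad n\,\mathbb ET(x)^{-1}\lesssim h.$$
Using this for $|z|>h$, and (13) for $|z|\le h$, we get
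$$|v(x)|\lesssim h+h\Big|\int_{|z|>h}z|z|^{-d-1}p(x+z)\,dz\Big|.$$
The last integral is bounded in $L^6(\mathbb R^d)$, and $q\in L^{3/2}$. Hölder's inequality proves (18), and with it the upper bound for $\gamma\le1$.

*Step 2: a dyadic sum.* For any $\gamma>0$, put $J=\lfloor\log_2N\rfloor$ and
$$\beta(u)=h^\gamma(h+u)^{1-\gamma},\qquad e_j=2^{j(\alpha+1)}\int_0^{4^{-j}}\beta(u)u^\alpha du.$$
Write $t=4^{-j}$. If $t\le h$, then $e_j^2\asymp h^2t^{\alpha+1}$. If $t\ge h$, then
$$e_j^2\asymp t^{3+\alpha}(h/t)^{2\min(\gamma,2+\alpha)},$$
with an extra factor $\log^2(2t/h)$ when $\gamma=2+\alpha$.

The sum over $j\le J$ is therefore dominated by $t=1$ if $2\gamma<3+\alpha$, and by $t\asymp\tau$ if $2\gamma>3+\alpha$. If $2\gamma=3+\alpha$, every scale between $\tau$ and $1$ contributes $h^{2\gamma}$. In all cases,
$$\sum_{j=0}^Je_j^2\asymp h^{2\gamma}+\mathcal B.\tag{19}$$

*Step 3: the upper bound for $\gamma>1$.* Let $\delta(x)$ be the distance from $x$ to the boundary. In $v(x)$, replacing $p(x+z)$ by $p(x)\mathbf 1_{I^d}(x+z)$ costs $O(M_2)$. The ball $|z|<\delta(x)$ then contributes zero, because $\kappa_x$ is radial. Hence
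$$|v(x)|\lesssim M_2+\int_{|z|\ge\delta(x)}|z|k(|z|)\,dz\lesssim M_2+\beta(\delta(x)).$$
By duality and symmetry between the faces, it suffices to bound $\int_{x_1\le1/2}\beta(x_1)|P|q$ for $P\in\mathcal H_N$ with $\|P\|_\alpha=1$.

Let $\varrho(u)$ be the weighted $L^2$ norm of $P(u,\cdot)$ in the remaining variables. Then $\int\varrho^2\omega=1$, and (9) in the first variable gives $\varrho\lesssim N^{\alpha+1}$. Thus the integral is at most
$$\int_0^{1/2}\beta\varrho\,\omega\lesssim N^{\alpha+1}\int_0^{4^{-J}}\beta u^\alpha du+\Big(\int_{4^{-J}}^1\beta^2u^\alpha du\Big)^{1/2}.$$
The first term is $\lesssim e_J$. Since $\beta$ decreases, the part of the last integral over $[4^{-j},4^{1-j}]$ is $\lesssim e_j^2$. Now apply (19), noting that $h^\gamma\lesssim M_2$.

*Step 4: the lower bound for $f=x_1$.* Let $p\equiv1$ and $x_1\le\frac12$. Reflection in the hyperplane $y_1=x_1$ cancels the slab $0\le y_1\le2x_1$ in (14). Therefore
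$$b(x)=\int_{y\in I^d,\ y_1>2x_1}(y_1-x_1)\,\kappa_x(|y-x|)\,dy\ge0.\tag{20}$$
In the same way, $b(x)\le0$ for $x_1\ge\frac12$.

For $x_1\le\frac18$, put $r=h+x_1$ and keep only the $y\in I^d$ with $r\le y_1-x_1\le2r$ and $|y_i-x_i|\le r$ for $i\ge2$. This set has volume at least $r^d$, so
$$b(x)\gtrsim r^{d+1}k(r)\asymp\beta(x_1).$$

We test $b$ against Jackson kernels. Fix an integer $\nu>\alpha+1$ and put
$$Q_l(u)=\Big(\frac{\sin l\phi}{l\sin\phi}\Big)^{2\nu},\qquad u=\sin^2\phi.$$
This is a polynomial of degree $\nu(l-1)$ with $0\le Q_l(u)\le\min(1,(l^2u)^{-\nu})$. For $0\le j\le J$, let $l_j=\lceil2^j/\nu\rceil$ and
$$P_j(x)=2^{j(\alpha+1)}(1-2x_1)\,Q_{l_j}(x_1).$$
Its degree is at most $2^j$, so $P_j\in\mathcal H_N$. We have $bP_j\ge0$ on the whole cube, and $Q_{l_j}\gtrsim1$ on $[0,4^{-j}/8]$. Since $\beta(u/8)\asymp\beta(u)$, it follows that $\langle b,P_j\rangle_\alpha\gtrsim e_j$. For $i\le j$,
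$$|\langle P_i,P_j\rangle_\alpha|\le2^{(i+j)(\alpha+1)}\int_0^1Q_{l_j}\omega\lesssim2^{-(j-i)(\alpha+1)}.$$
Hence $P=\sum_je_jP_j$ satisfies $\|P\|_\alpha^2\lesssim\sum_je_j^2\lesssim\langle b,P\rangle_\alpha$. We conclude that $\|\pi_Nb\|_\alpha^2\gtrsim\sum_je_j^2$, and (19) applies.

*Step 5: the lower bound for $f=x_1^2/2$.* Here $f(x+z)-f(x)=x_1z_1+z_1^2/2$. On $[\frac14,\frac12]^d$, the first term makes a nonnegative contribution to (14), by (20). The second contributes $\gtrsim M_2$. Fix a nonzero smooth function $\varphi\ge0$ supported in this cube. By Jackson's bound,
$$M_2\lesssim\langle b,\varphi\rangle_\alpha=\langle\pi_Nb,\varphi\rangle_\alpha+\langle b,\varphi-\pi_N\varphi\rangle_\alpha\lesssim\|\pi_Nb\|_\alpha+N^{-s}.\qquad∎$$

The next proposition shows that, without smoothness of the design, the projection does not improve the first order bound (18).

**Proposition 4.** *For $f\in\mathcal F_s$ and $p\in\mathcal P_0$,*
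$$\|\pi_Nb\|_\alpha\lesssim h^s\log n+h^{\min(\gamma,1)}.$$
*For $f(x)=x_1$ and any $\Lambda>1$, there are densities $p_n\in\mathcal P_0$ with $\|\pi_Nb\|_\alpha\gtrsim h^{\min(\gamma,1)}$.*

**Proof.** The upper bound is Step 1 above. For $\gamma\le1$, the lower bound is contained in Proposition 3. We therefore assume $\gamma>1$.

Let $\mathcal C$ be the set of continuous $1$-periodic functions $\lambda\ge0$ on $\mathbb R$ that are not identically zero. For $\lambda\in\mathcal C$, define
$$\psi_\lambda(a,u)=\int_{\mathbb R^d}\big(1-e^{-a|z|^{-\mu}}\big)\lambda(u+z_1)\,dz,$$
$$v_\lambda(u)=\int_0^\infty e^{-\psi_\lambda(a,u)}\int_{\mathbb R^d}z_1|z|^{-\mu}e^{-a|z|^{-\mu}}\lambda(u+z_1)\,dz\,da.\tag{21}$$
The inner integral is absolutely bounded by $Ca^{(d+1)/\mu-1}$. Integrating over $|z|\le a^{1/\mu}$ shows that $\psi_\lambda\ge ca^\theta-C$, uniformly in $u$, with constants depending on $\lambda$. Hence $v_\lambda$ is well defined and continuous. If the factor $z_1$ is removed, the double integral equals $\int_0^\infty e^{-\psi_\lambda}\partial_a\psi_\lambda\,da=1$.

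Put $\bar v(\lambda)=\int_0^1v_\lambda$. We shall find $\lambda$ close to $1$ with $\bar v(\lambda)\neq0$.

*Step 1: an asymmetric gap.* Choose $\phi_0,\phi_1\in\mathcal C$ that are positive exactly on $(-\frac14,\frac14)+\mathbb Z$ and $(\frac14,\frac12)+\mathbb Z$ respectively, with $\phi_0$ even. For $u$ outside the support of $\phi\in\mathcal C$, put
$$w_\phi(u)=\frac{\int z_1|z|^{-\mu}\phi(u+z_1)\,dz}{\int|z|^{-\mu}\phi(u+z_1)\,dz}=\frac{\int_{\mathbb R}\operatorname{sgn}(t-u)|t-u|^{-\gamma}\phi(t)\,dt}{\int_{\mathbb R}|t-u|^{-\gamma-1}\phi(t)\,dt}.$$
For $\phi=\phi_0$, the last numerator vanishes at $u=\frac12$ and is strictly increasing on $(\frac14,\frac34)$. So $w_{\phi_0}>0$ on $(\frac12,\frac34)$.

On that interval, $w_{\phi_0+\eta\phi_1}\to w_{\phi_0}$ as $\eta\downarrow0$. The convergence is bounded, as one sees by splitting the numerator at $|t-u|=1$. We fix $\eta>0$ so small that $\phi=\phi_0+\eta\phi_1$ satisfies $\int_{1/2}^{3/4}w_\phi>0$. Note that $\phi>0$ almost everywhere on the rest of the period.

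*Step 2: high intensity.* Let $L\ge1$. Substituting $a/L$ for $a$ gives
$$v_{L\phi}(u)=\int_0^\infty e^{-L\psi_\phi(a/L,u)}\int z_1|z|^{-\mu}e^{-a|z|^{-\mu}/L}\phi(u+z_1)\,dz\,da.$$
As $L\to\infty$, the exponent $L\psi_\phi(a/L,u)$ increases to $aH(u)$, where $H(u)=\int|z|^{-\mu}\phi(u+z_1)\,dz\in(0,\infty]$. Thus
$$E_L(u):=\int_0^\infty e^{-L\psi_\phi(a/L,u)}da$$
is uniformly bounded and decreases to $1/H(u)$. Splitting at $|z|=r$ and using the total mass one, we obtain
$$|v_{L\phi}(u)|\le r+Cr^{1-\gamma}E_L(u)\qquad\text{for every }r>0.$$
So $v_{L\phi}$ is uniformly bounded. It tends to zero wherever $\phi(u)>0$, because there $H(u)=\infty$. On $(\frac12,\frac34)$ it tends to $w_\phi$, by dominated convergence. Consequently $\bar v(L\phi)>0$ for some $L$, which we fix.

*Step 3: small amplitude.* For complex $\zeta$, put $\lambda_\zeta=1+\zeta(L\phi-1)$ and define $\bar v(\lambda_\zeta)$ through (21). The function $\psi_\lambda$ is linear in $\lambda$. Hence, for $0\le\operatorname{Re}\zeta\le1$,
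$$\operatorname{Re}\psi_{\lambda_\zeta}\ge\min(\psi_1,\psi_{L\phi})\ge ca^\theta-C.$$
It follows that $\zeta\mapsto\bar v(\lambda_\zeta)$ is continuous on this strip and holomorphic inside it. It is nonzero at $\zeta=1$, so it is nonzero at arbitrarily small real $\zeta>0$. We fix such a $\lambda=\lambda_\zeta$ with $\max\lambda\le\Lambda\min\lambda$.

*Step 4: the design.* Put $\ell=h\big(\int_0^1\lambda\big)^{1/d}$ and
$$p_n(x)=\frac{\lambda(x_1/\ell)}{\int_0^1\lambda(u/\ell)\,du},\qquad x\in I^d.$$
Then $p_n\in\mathcal P_0$, and (14) becomes
$$\frac{b(x)}\ell=\int z_1\,\mathbb E\big(1+|z|^\mu\ell^\mu T(x)\big)^{-1}\,n\ell^dp_n(x+\ell z)\,dz.$$
By (12), the integrand is $O(|z|(1+|z|)^{-\mu})$, which is integrable.

Fix an interior point $x$ and a subsequence along which $x_1/\ell\to u$ modulo $1$. Lemma 2 applies with the limiting intensity $z\mapsto\lambda(u+z_1)$. The limit of $\ell^\mu T(x)$ has Laplace transform $e^{-\psi_\lambda(a,u)}$. Using
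$$(1+|z|^\mu t)^{-1}=|z|^{-\mu}\int_0^\infty e^{-a|z|^{-\mu}-at}\,da,$$
we find that $b(x)/\ell\to v_\lambda(u)$. By compactness and the continuity of $v_\lambda$, it follows that $b(x)/\ell-v_\lambda(x_1/\ell)\to0$ along the full sequence.

Dominated convergence and periodic averaging now give $\langle b,1\rangle_\alpha/\ell\to\bar v(\lambda)\ne0$. Since $\|\pi_Nb\|_\alpha\ge|\langle b,1\rangle_\alpha|$, the proof is complete. ∎

We can now prove the first main result.

**Theorem 1.** *Let $d\ge1$, $s>0$, $\alpha\ge-\frac12$ and $\mu>d$. Under (4), the two-sided estimates (5) and (6) hold for all sufficiently large $n$.*

**Proof.** Note that $h^s\log n=o(N^{-s})$, and that the remainder $O(n^{-2})$ is negligible beside $U$. The upper bounds then follow from (15), Jackson's bound and Propositions 1–4.

All terms in (15) are nonnegative, so the lower bounds may be proved one term at a time. Given the same propositions, it remains to show that $\sup_{\mathcal F_s}\|f-\pi_Nf\|_\alpha^2\gtrsim N^{-2s}$.

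Take $2D$ smooth bumps $\varphi_i$ with disjoint supports in $[\frac14,\frac34]^d$, of width $\asymp1/N$ and height $cN^{-s}$. For small $c$, every signed sum $f=\sum_i\pm\varphi_i$ lies in $\mathcal F_s$. Bessel's inequality gives $\sum_i\|\pi_N\varphi_i\|_\alpha^2/\|\varphi_i\|_\alpha^2\le D$. The average of $\|f-\pi_Nf\|_\alpha^2$ over the signs is therefore at least $D\min_i\|\varphi_i\|_\alpha^2\gtrsim N^{-2s}$. ∎

We call the method *rate optimal on $\mathcal P_i$* if $\mathcal R_i=O(n^{-2s/(2s+d)})$ for some sequences $N,m$ satisfying (4) with some $\epsilon_0>0$.

**Corollary 1.** *Let $\mu>d$, $\rho=sd/(2s+d)$ and $t=\min(1,2d/(2s+d))$.*

*(i) The method is rate optimal on $\mathcal P_0$ if and only if $\alpha>-\frac12$ and $\rho\le\min(\gamma,1)$.*

*(ii) It is rate optimal on $\mathcal P_1$ if and only if $\alpha>-\frac12$ and*
$$\rho\le\min(\gamma,2),\qquad\rho\le t\,\frac{3+\alpha}2+(1-t)\min(\gamma,2+\alpha).\tag{22}$$
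*Here the first inequality must be strict if $\gamma=2$. The second must be strict if $2\gamma=3+\alpha$, or if $\gamma=2+\alpha$ and $s>d/2$.*

*(iii) It is rate optimal for every $s>0$ if and only if $\alpha>-\frac12$, $\mu\ge3d/2$, and*
$$d\le2\ \text{ on }\mathcal P_0,\qquad d\le\min(4,4+2\alpha)\ \text{ on }\mathcal P_1.$$

**Proof.** The target rate is $h^{2\rho}$. The first two terms of (5) or (6) are $O(h^{2\rho})$ exactly when $\alpha>-\frac12$ and $N\asymp n^{1/(2s+d)}$. The third term is then harmless if $m\ge n$. Since $\tau\asymp h^t$, comparing the remaining terms with $h^{2\rho}$ gives (i) and (ii).

As $s\to\infty$, we have $\rho\uparrow d/2$ and $t\to0$. This proves (iii) on $\mathcal P_0$, and its necessity on $\mathcal P_1$. For sufficiency on $\mathcal P_1$, note that $\rho<d/2$, that $\rho\le td/4+(1-t)d/2$, and that $d/4\le1<(3+\alpha)/2$. Both inequalities in (22) are then strict. ∎

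**Remark 1.** Exponents $\mu\le d$ give no polynomial rate. The proof of Lemma 1 shows that, with probability at least $\frac12$, $T(x)\lesssim n$ if $\mu<d$ and $T(x)\lesssim n\log n$ if $\mu=d$. Thus $\kappa_x(r)\gtrsim1$, respectively $\kappa_x(r)\gtrsim1/\log n$, for $r\le\sqrt d$. Take $f=x_1$ and $p\equiv1$, and test (20) against $1-2x_1$. Proposition 1 then gives $R\gtrsim1$, respectively $R\gtrsim(\log n)^{-2}$.

**Remark 2.** The densities constructed in Proposition 4 depend on $n$. All the other lower bounds hold for the uniform design. The factor $(\log n)^d$ at $\alpha=-\frac12$ is present for every $f$ and every $p\in\mathcal P_0$.

Our second main result identifies the constant in the variance. Let $T_1$ be the field of Lemma 2 for unit intensity, and put
$$A^\circ(z)=\big(1+|z|^\mu T_1(z)\big)^{-1},\qquad V_{\mu,d}=\mathbb E\Big(\int_{\mathbb R^d}A^\circ(z)\,dz\Big)^2.$$
Thus $A^\circ$ is the Shepard weight of a point added at the origin. Its integral plays the role that the volume of a Voronoi cell plays in [5, 9].

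**Theorem 2.** *Let $\alpha>-\frac12$, $\mu>d$ and $f\in\mathcal F_s$, and let $p\in\mathcal P_0$ be continuous on $I^d$. If $N\to\infty$ and (4) holds, then*
$$R(f,p)\sim\|f-\pi_Nf\|_\alpha^2+\|\pi_Nb\|_\alpha^2+\sigma^2N^d\Big(\frac{V_{\mu,d}}n\int_{I^d}\frac{qq_*}p+\frac{1-\theta}m\Big).$$
*Moreover,*
$$1<V_{\mu,d}\le\frac{2\,\Gamma(1+\theta)^2}{\Gamma(1+2\theta)}<2,\qquad\theta=\frac d\mu.\tag{23}$$
*In particular, $V_{\mu,d}\to1$ as $\mu\downarrow d$.*

**Proof.** *The Poisson weight.* Let $c_d$ be the volume of the unit ball and $c=c_d\Gamma(1-\theta)$. Each $T_1(z)$ has the law of a stable variable $\mathsf T$ with $\mathbb Ee^{-a\mathsf T}=e^{-ca^\theta}$. For $j=1,2$, Gamma and Beta integrals give
$$\mathbb E\,\mathsf T^{-j\theta}=\frac{j!}{c^j\,\Gamma(1+j\theta)},\qquad\int_{\mathbb R^d}\frac{dz}{(1+t|z|^\mu)^j}=c_d\,\Gamma(1+\theta)\Gamma(j-\theta)\,t^{-\theta}.$$
Hence $\mathbb E\int A^\circ=1$ and $\mathbb E\int(A^\circ)^2=1-\theta$. The second identity is a known moment of the Poisson–Dirichlet law [17].

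We have $\mathbb P(T_1(z)<t,\,T_1(z')<t')\le\mathbb P(\mathsf T<\min(t,t'))$, and $A^\circ(z)$ is a decreasing function of $T_1(z)$. By the layer-cake formula, $\mathbb E[A^\circ(z)A^\circ(z')]$ can only increase when both $T_1(z)$ and $T_1(z')$ are replaced by the same $\mathsf T$. Therefore
$$V_{\mu,d}\le c^2\,\Gamma(1+\theta)^2\,\mathbb E\,\mathsf T^{-2\theta}=\frac{2\,\Gamma(1+\theta)^2}{\Gamma(1+2\theta)}.$$
This is less than $2$ by the strict log-convexity of $\Gamma$.

If $V_{\mu,d}=1$, then $\int A^\circ=1$ almost surely. Add to $\Pi_1$ an independent uniform point of $I^d$. The law of the new process is absolutely continuous with respect to that of $\Pi_1$, but $\int A^\circ$ strictly decreases. This contradiction proves (23).

*The terms $U$ and $\Delta$.* Write $x=y+hz$ and $x'=y+hz'$. Then
$$\frac{nU}{N^d}=\iiint p(y)\,\mathbb E\big[A_1(x)A_1(x')\mid X_1=y\big]\,\frac{K_N(x,x')}{N^d}\,q(x)q(x')\,dz\,dz'\,dy.$$
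By (9) and (12), the absolute value of the integrand is at most a constant times
$$(1+|z|)^{-\mu}(1+|z'|)^{-\mu}\,g(y+hz)\,g(y+hz'),\qquad g=\sqrt{qq_*}\in L^2(\mathbb R^d).$$
These majorants converge almost everywhere. Their integrals over $\mathbb R^{3d}$ converge to the integral of the limit, because translation is continuous in $L^2$. The generalized dominated convergence theorem therefore applies.

By Lemma 2 with constant intensity $p(y)$, the conditional expectation converges. By scaling, its limit has integral $V_{\mu,d}/p(y)^2$ in $(z,z')$. Since $Nh\to0$, (10) gives
$$\frac{nU}{N^d}\to V_{\mu,d}\int_{I^d}\frac{qq_*}p.$$

The right side of (16) has the same representation, with the extra factor $(f(y)-S'f(x))(f(y)-S'f(x'))$ inside the expectation. This factor is bounded. It tends to zero in probability, because $\mathbb E|S'f(x)-f(x)|\lesssim M_{\min(s,1)}$ by (13) for $n-1$ points. Hence $\Delta=o(N^d/n)$.

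*The term $W$.* At an interior point $x$,
$$\mathbb E(SY(x)-f(x))^2=\sigma^2\int\mathbb E\big(1+|z|^\mu h^\mu T(x)\big)^{-2}p(x+hz)\,dz+\mathbb E(Sf(x)-f(x))^2.$$
The last term is $O(M_{\min(s,1)})$. By Lemmas 1 and 2 and scaling, the integral tends to $\mathbb E\int(A^\circ)^2=1-\theta$. By (9), (10) and dominated convergence, $mW/N^d\to\sigma^2(1-\theta)$. Proposition 1 and (15) complete the proof. ∎

**Remark 3.** If $p$ were known, one could use the projection estimator $\frac1n\sum_iY_i\frac qp(X_i)K_N(X_i,\cdot)$. The noise contributes $\frac{\sigma^2}n\int Kq^2/p\sim\frac{\sigma^2N^d}n\int qq_*/p$ to its risk. Thus $V_{\mu,d}$ is the price of using interpolation in place of the design density. If $N\asymp n^{1/(2s+d)}$ and the inequalities on $\rho$ in Corollary 1 are strict for a class containing $p$, then $\|\pi_Nb\|_\alpha^2=o(N^d/n)$ by Propositions 3 and 4. In that case this term can be dropped from Theorem 2.

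## 4. Worked examples

The values below are computed from the theorems. No simulation is involved.

**Example 1.** The real data study in [3] uses $d=2$, exponent $\mu=3$ and $\alpha=-\frac12$. For $d=2$ and $\mu=3$, Theorem 1 reads
$$\mathcal R_0\asymp\mathcal R_1\asymp N^{-2s}+\mathcal L_n\frac{N^2}n+\frac{N^2}m.$$
By Corollary 1, $\mu=3$ is exactly the smallest exponent that permits rate optimality for all $s$ in the plane. On the other hand, $\alpha=-\frac12$ is the only value of $\alpha$ that loses it. With that value, the best possible risk has order $(n^{-1}\log^2n)^{s/(s+1)}$.

With Legendre polynomials ($\alpha=0$), the risk has order $n^{-s/(s+1)}$ for every $s>0$. For the uniform design, the variance part is then
$$\sigma^2N^2\Big(\frac{V_{3,2}}n+\frac1{3m}\Big),\qquad1<V_{3,2}\le\frac{2\,\Gamma(5/3)^2}{\Gamma(7/3)}<1.37.$$
The restriction $s>d(\alpha+\frac12)$ in [3, Corollary 1] does not arise here, because stability is paid for with simulated points.

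**Example 2.** Let $\alpha=0$ and $\mu>d+2$. The table gives the range of $s$ for which the method is rate optimal.

| $d$ | $1,2$ | $3$ | $4$ | $5$ | $\ge6$ |
|---|---|---|---|---|---|
| $\mathcal P_0$ | all $s$ | $s\le3$ | $s\le2$ | $s\le5/3$ | $s\le d/(d-2)$ |
| $\mathcal P_1$ | all $s$ | all $s$ | all $s$ | $s\le5$ | $s\le3d/(2d-6)$ |

For $d\ge5$, the interior term $M_2$ alone would allow $s\le2d/(d-4)$. The thresholds in the last row are therefore set by the boundary term $\mathcal B$.

## 5. Concluding remarks

We have determined the order of the worst-case risk of Shepard interpolation followed by Jacobi least squares, for bounded and for Lipschitz designs. The minimax rate can be lost through the tails of the weights, the interior bias, the boundary layer, oscillations of the design, or the singularity of the Chebyshev density. When these effects are negligible and $m/n\to\infty$, the cost of interpolation for a continuous design is the constant $V_{\mu,d}<2$.

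Three cases are not settled here. The first is that of design densities with Hölder exponent strictly between $0$ and $1$, for which (5) and (6) only enclose the risk. The second is that of weights with a finite cut-off radius. The third is the estimator truncated at a known bound for $|f|$, as in [3]. Our upper bounds hold for it, since truncation cannot increase the error, but our lower bounds are proved only for the untruncated estimator.
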